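# Doubly exponential ill-conditioning in robust matrix completion can survive noise in the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees in expectation for learned alternating minimization rely on a quadratic growth constant shared by all instances. We ask how far they extend to robust matrix completion, when the ratio of the $\ell_1$ weight to the nuclear-norm weight is below $1/\sqrt2$. We construct sampling patterns with at most $N$ entries, and cubes of data whose side is independent of $N$, on which the growth constant is everywhere at most $2^{-2^{cN}}$. Throughout such a cube, exact alternating minimization started at zero has gap at least $cK^{-1-\varepsilon}$ for doubly exponentially many iterations $K$. For data with bounded density and bounded support, the best exponent $1+\gamma_N$ of the expected gap that is valid for all patterns satisfies $N^{-O(N)}\le\gamma_N\le2^{-\Omega(N)}$. The lower bound on the expected gap extends to every learned scheme whose iterates are continuous in the data and whose worst-case subproblem errors have summable square roots.

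## 1 Introduction

We study the robust matrix completion objective

$$F_y(x,z)=\lambda_1\|x\|_*+\tfrac12\|P_\Omega(y-x-z)\|^2+\lambda_2\|z\|_1. \tag{1}$$

The pattern $\Omega$ lists the observed entries, and $y$ lies in the space $\mathbb R^\Omega$ of matrices supported on $\Omega$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius, spectral and entrywise maximum norms. After rescaling, $\lambda_1=1$ and $\lambda_2=\kappa$. **Throughout, $\kappa\in(0,1/\sqrt2)$ is fixed.**

A *run* of inexact alternating minimization is a sequence

$$\tilde x^{k}\approx\operatorname*{argmin}_xF_y(x,\tilde z^{k-1}),\qquad \tilde z^{k}\approx\operatorname*{argmin}_zF_y(\tilde x^{k},z).$$

Its error $\Delta^k=\xi^k+\zeta^k$ is the sum of the two subproblem gaps, and its optimality gap is $G_y^K=F_y(\tilde x^K,\tilde z^K)-F_y^*$. Häusner et al. [1] implement the updates by neural networks. Assuming a growth constant common to all instances, they prove

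$$\mathbb E\,G_y^K\le C\rho^K+C\sum_{k=1}^K\rho^{K-k}\,\mathbb E\Delta_y^k,\qquad\rho<1. \tag{2}$$

They establish such a constant for their tomography problem. For (1), they obtain it only on an event of regular instances, and pay an additive term for the complement.

One might hope to remove this term, or to make it small with a reasonable growth constant. Degenerate data form a null set, so noise ought to help. We show that, without restrictions on the pattern, it helps very little.

- In Section 3, we give cubes of data of constant side on which every instance is doubly exponentially ill-conditioned (Theorem 1).
- In Section 4, we bound the expected gap from both sides (Theorems 2 and 3). For data with bounded density and support, this determines $\log(1/\gamma_N)$ up to a factor $O(\log N)$. We also show that (2) fails for the matrix completion distribution of [1].
- In Section 5, we describe the construction. The pattern forces the residual to square one of its entries repeatedly, and the identities responsible hold exactly on an open set of data.

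## 2 Related work

**Error bounds.** For polyhedral regularizers, quadratic growth follows from Hoffman's bound [2]. This is the source of the common constant for tomography in [1]. For the nuclear norm, Zhou and So [3] prove an error bound under strict complementarity and give an instance where it fails otherwise; see also [4, 5]. Strict complementarity is generic [6]. The almost sure positivity of the growth constant in Theorem 2 is essentially a combination of these results. Our addition there is the tail exponent.

**Degenerate semidefinite systems.** Repeated squaring goes back to Khachiyan's example, studied in [7], and underlies the exponentially small Hölder exponents of Sturm [8]. Tanigawa [9] constructs positive semidefinite completion problems whose singularity degree grows linearly. The examples of [3, 8, 9] use specially chosen degenerate data. We borrow the idea of squaring, but encode it in the pattern, so that every observed value can be perturbed by a constant amount.

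**Smoothed analysis.** Perturbing all coefficients makes linear programs well conditioned [10], and perturbing the cost helps low-rank methods for semidefinite programs [11]. In our model, only the observations are perturbed. The pattern and the regularizers stay fixed.

## 3 Inexact scheme

Let $Z_y^*$ be the set of minimizers of (1). The *growth constant* $\mu(y)$ is the supremum of all $\mu\ge0$ such that

$$\frac\mu2\inf_{(x',z')\in Z_y^*}\|P_\Omega(z-z')\|^2\le F_y(x,z)-F_y^*\quad\text{whenever }F_y(x,z)\le F_y(0,0).$$

This is Assumption 1 of [1], imposed on the initial sublevel set.

> **Theorem 1 (A cube of hard instances).** For every $\varepsilon>0$ there is $c=c(\kappa,\varepsilon)>0$ with the following property. For all large $N$, there are a pattern $\Omega$ with at most $N$ entries and a cube $\mathcal B\subset[-2,2]^\Omega$ of side $c$ such that, for **every** $y\in\mathcal B$:
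>
> **i.** *Growth.* $\mu(y)\le2^{-2^{cN}}$.
>
> **ii.** *Rate.* Every run from zero with $\sum_k\sqrt{\Delta^k}\le c$, including the exact one, satisfies
> $$G_y^K\ge cK^{-1-\varepsilon}\qquad\text{for all }1\le K\le2^{2^{c\sqrt N}}.$$
>
> **iii.** *Error floor.* For each $\Delta\in[2^{-2^{c\sqrt N}},1]$, some run from zero with all $\Delta^k\le\Delta$ has $G_y^K\ge c\Delta^{(1+\varepsilon)/2}$ for all $K$.

*Remark 1.* Add independent Gaussian noise of standard deviation $c'/\sqrt{\log N}$ to the center of $\mathcal B$. For small $c'$, the result lies in $\mathcal B$ with probability at least $1-1/N$. Theorem 1 is therefore also a lower bound on smoothed complexity.

*Remark 2.* The exact scheme has gap $O(1/K)$ without any growth assumption, with a constant polynomial in $N$ on these data. The exponent in part ii is thus optimal up to $\varepsilon$.

## 4 Learned scheme

We now take $y$ to be random. For each fixed pattern, noise does improve the exponent $1$ slightly.

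> **Theorem 2 (Upper bound in expectation).** Let $|\Omega|\le N$ with $N\ge2$, and let $y$ have a bounded density with bounded support in $\mathbb R^\Omega$. Put $\gamma=N^{-C_0N}$, where $C_0$ is a suitable absolute constant. Then $\Pr(\mu(y)\le\epsilon)=O(\epsilon^\gamma)$, and the exact scheme from zero satisfies
> $$\mathbb E\,G_y^K=O(K^{-1-\gamma}).$$
> The implied constants depend on $\Omega$, $\kappa$ and the distribution.

In particular, the exact scheme converges linearly on almost every instance in the cube of Theorem 1. The next result shows that the gain in the exponent can be exponentially small. Accurate learned solvers do not change this, even with a learned initialization.

> **Theorem 3 (Lower bound in expectation).** For every integer $\ell\ge0$, there are a pattern $\Omega_\ell$ with $O_\kappa(\ell+1)$ entries and a point $y^\circ\in\mathbb R^{\Omega_\ell}$ with the following property. Suppose that, on some neighborhood of $y^\circ$:
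>
> 1. the law of $y$ dominates a positive multiple of Lebesgue measure;
> 2. the map $y\mapsto P_\Omega\tilde z_y^k$ is continuous for each $k\ge0$;
> 3. $\Delta_y^k\le\bar\Delta^k$ for numbers with $\sum_k\sqrt{\bar\Delta^k}<\infty$.
>
> Then
> $$\liminf_{K\to\infty}K^{1+2^{-\ell}}\,\mathbb E\,G_y^K>0.$$

The exact scheme from zero satisfies conditions 2 and 3. So does any scheme of continuous networks, continuously initialized, whose errors decay geometrically and uniformly in $y$. With a common growth constant, (2) would give such a scheme a linear rate.

Let $\gamma_N$ be the supremum of the exponents $\gamma$ for which $\mathbb E\,G_y^K=O(K^{-1-\gamma})$ holds for the exact scheme, over all patterns and distributions allowed in Theorem 2. The two theorems give the following bounds.

> **Corollary 1.** There is $c=c(\kappa)>0$ such that $N^{-C_0N}\le\gamma_N\le2^{-cN}$ for all large $N$.

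The smallest of our patterns already fits in the benchmark of [1].

> **Corollary 2.** For the distribution of $100\times100$ instances in [1], with $\lambda_1=0.05$ and $\lambda_2=0.01$, the exact scheme from zero satisfies $\liminf_K K^2\,\mathbb E\,G_y^K>0$.

Hence (2) fails for that distribution for every $\rho<1$, and the additive term in [1] cannot simply be dropped.

## 5 Hard instances

**Pattern.** The rows of $\Omega_\ell$ are $a_0,b_0$ and $a_j,b_j,f_j$ for $1\le j\le\ell$. The symbol $(i\mid i_1,i_2,\dots)$ denotes a column observed exactly in the listed rows. We call $i$ its *owner* and the other rows its *guests*. A *free* column $(\,\cdot\mid i_1,i_2)$ has two guests and no owner.

Start with the *seed* column $(\,\cdot\mid a_0,b_0)$. At level $j=1,\dots,\ell$, abbreviate $(a,b,a',b',f)=(a_{j-1},b_{j-1},a_j,b_j,f_j)$ and add seven columns:

$$(\,\cdot\mid b,a'),\qquad(\,\cdot\mid b,f),\qquad(\,\cdot\mid f,b'),$$
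$$C_1=(b\mid a,a',f),\quad C_2=(f\mid a,b'),\quad C_3=(a\mid a',b'),\quad C_4=(f\mid a').$$

Next, add columns without guests until each row owns exactly $q=\lfloor\kappa^{-2}\rfloor+1$ columns. Finally, add two columns observed in rows $a_\ell,b_\ell$. Their four entries form the *block* $Q$ and count as neither owners nor guests. In total,

$$|\Omega_\ell|=(3q+14)\ell+2q+6.$$

**Data.** Define two matrices supported on $Q$:

$$\Sigma=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad D=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

Let $\bar R$ equal $\kappa\Sigma$ on $Q$ and zero at all guest entries. Its owner entries are $\sqrt{(1-2\kappa^2)/q}$ in rows $a_\ell,b_\ell$, and $1/\sqrt q$ in all other rows. Then $\bar R\bar R^T=I$, and all entries outside $Q$ have modulus below $\kappa$. We set

$$y^\circ=2\bar R+\delta\Sigma,$$

where $\delta>0$ is small and depends only on $\kappa$.

**Mechanism.** For $R\in\mathbb R^{\Omega_\ell}$, let $\pi(i,i')$ be the product of the entries of rows $i,i'$ in the column where both are guests. Put $\pi_j=\pi(a_j,b_j)$.

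> **Lemma 1 (Squaring).** Suppose $R\in\mathbb R^{\Omega_\ell}$ has orthogonal rows and nonzero owner entries. At level $j$, let $o_i$ be the owner entry of $C_i$. Then
> $$\pi_j=\frac{\pi(b,a')\,\pi(b,f)\,\pi(f,b')}{o_1^4\,o_2^2\,o_3^2}\;\pi_{j-1}^2.$$

For all data near $2\bar R$, the residual of the $x$-subproblem has exactly orthonormal rows. Noise changes the coefficients in Lemma 1, but it cannot stop the squaring. Thus $\pi_\ell$ is doubly exponentially small. It turns out to be, up to a constant, the slope of the objective along a valley of constant length in direction $D$. The iterates enter this valley near its middle and must then travel along it.

## 6 Discussion & Conclusion

**Limitations and future work.** Our patterns are sparse and specially designed. We do not claim that they satisfy incoherence, or the restricted injectivity condition of [1]. Whether those conditions yield a polynomial smoothed bound remains open here. The constant in Corollary 2 is extremely small, so that result restricts possible theorems and does not conflict with the experiments of [1]. Theorem 3 does not cover networks that keep departing substantially from the subproblem solutions. A factor $\log N$ remains between our bounds on $\log(1/\gamma_N)$.

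**Conclusion.** Robust matrix completion has quadratic growth almost surely, but its constant can be doubly exponentially small on a whole cube of data. Over arbitrary patterns, averaging improves the exponent of the $1/K$ rate by only an exponentially small amount.

## A Preliminaries

### A.1 Reduction to one block

We use the standard view of alternating minimization as a proximal gradient method [12]. Let $\Pi$ be the projection onto $\mathcal C=\{R\in\mathbb R^\Omega:\|R\|_2\le1\}$. By duality, for $Y\in\mathbb R^\Omega$,

$$\psi(Y):=\min_x\Big(\|x\|_*+\tfrac12\|Y-P_\Omega x\|^2\Big)=\max_{R\in\mathcal C}\Big(\langle R,Y\rangle-\tfrac12\|R\|^2\Big).$$

The optimal residual is $Y-P_\Omega x=\Pi(Y)=\nabla\psi(Y)$. For $z\in\mathbb R^\Omega$, define

$$\varphi_y(z)=\psi(y-z)+\kappa\|z\|_1,\qquad T_y(z)=\mathcal S_\kappa\big(z+\Pi(y-z)\big),$$

where $\mathcal S_\kappa$ is soft-thresholding. One exact iteration maps $z$ to $T_y(z)$. This map is jointly continuous in $(y,z)$. It is nonexpansive in $z$, because $\mathcal S_\kappa$ and $I-\Pi$ are.

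For any run, write $z^k=P_\Omega\tilde z^k$. Each subproblem objective is a convex function plus $\frac12\|P_\Omega\cdot\|^2$. An error $\xi$ in value therefore displaces the observed part of the solution by at most $\sqrt{2\xi}$. Consequently,

$$\|z^k-T_yz^{k-1}\|\le\sqrt{2\xi^k}+\sqrt{2\zeta^k}\le2\sqrt{\Delta^k},\qquad G_y^k\ge\varphi_y(z^k)-F_y^*. \tag{3}$$

Nonexpansiveness also gives, for every sequence $(z^k)$, every $v$ and all $j\le K$,

$$\|z^K-v\|\le\|z^j-v\|+\sum_{k=j+1}^K\|z^k-T_yz^{k-1}\|+K\|T_yv-v\|. \tag{4}$$

### A.2 Results used without proof

- **(F1)** If $\sum_k\|z^k-T_yz^{k-1}\|<\infty$, then $z^k$ converges to a minimizer of $\varphi_y$ [13].
- **(F2)** For the exact scheme, $d_k=\operatorname{dist}(z^k,\operatorname{argmin}\varphi_y)$ satisfies $G_y^{k+1}+\frac12d_{k+1}^2\le\frac12d_k^2$ [1, Appendix A].
- **(F3)** For an extended-real-valued convex function on $\mathbb R^n$, the union of the relative boundaries of its subdifferentials is Lebesgue null [6, Theorem 3.3].
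- **(F4)** A formula with one block of at most $N$ existential real variables and polynomials of degree at most $d\ge2$ has a quantifier-free equivalent with degrees $d^{O(N)}$ [14, Theorem 14.16].
- **(F5)** Let $W\ne0$ be a polynomial of degree at most $d$. Within a fixed ball, $\{|W|\le\epsilon\}$ has volume $O(\epsilon^{1/d})$ [15], and the $\epsilon$-neighborhood of $\{W=0\}$ has volume $O(\epsilon)$ [16].

## B Analysis of the inexact scheme

In Sections B.1–B.3, $\Omega=\Omega_\ell$. All implied constants depend only on $\kappa$, and in particular not on $\ell$ or $\delta$. We decrease $\delta$ finitely many times.

### B.1 Proof of Lemma 1

Each pair in the following table shares exactly the two columns listed.

| Pair | $ab$ | $ba'$ | $bf$ | $fb'$ | $af$ | $aa'$ | $ab'$ | $a'f$ |
|---|---|---|---|---|---|---|---|---|
| Both guests | seed or previous $C_3$ | free | free | free | $C_1$ | $C_1$ | $C_2$ | $C_1$ |
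| Owner and guest | $C_1$ | $C_1$ | $C_1$ | $C_2$ | $C_2$ | $C_3$ | $C_3$ | $C_4$ |

Rows $b,b'$ share no column, and $a'b'$ is the pair $ab$ of the next level. The final pair $a_\ell b_\ell$ shares one column as guests, together with the two columns of $Q$.

By orthogonality, the entry of a guest $g$ in $C_i$ equals $-\pi(g,\text{owner})/o_i$. Hence

$$\pi(a,a')=\frac{\pi_{j-1}\pi(b,a')}{o_1^2},\qquad\pi(a,f)=\frac{\pi_{j-1}\pi(b,f)}{o_1^2},$$
$$\pi(a,b')=\frac{\pi(a,f)\pi(f,b')}{o_2^2},\qquad\pi_j=\frac{\pi(a,a')\pi(a,b')}{o_3^2}.$$

Substitution proves the lemma. ∎

### B.2 The residual has orthonormal rows

Let $\mathbb S$ be the space of symmetric matrices supported on pairs of rows that share a column, including the diagonal. Define $J:\mathbb S\to\mathbb R^\Omega$ and its adjoint by

$$JV=P_\Omega(V\bar R),\qquad J^*U=\tfrac12(U\bar R^T+\bar RU^T).$$

The map $J$ sends the coordinate basis of $\mathbb S$ to the following matrices.

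- A diagonal element gives the corresponding row of $\bar R$, with all other rows zero.
- A pair from the table gives a single nonzero entry. It sits at the guest's position in their owner–guest column and equals the owner entry.
- The final pair gives $\kappa D$.

These matrices are mutually orthogonal, with norms bounded below. Hence $J^*J$ is diagonal and has a bounded inverse. Let $M=I-J(J^*J)^{-1}J^*$, the orthogonal projection onto $\ker J^*$.

The list shows that $M$ fixes every matrix supported on the free columns. Each of the last two rows of $\bar R$ has squared norm $2\kappa^2$ on $Q$. Therefore, for $w$ supported on $Q$ and orthogonal to $D$,

$$MD=0,\qquad P_QM\Sigma=(1-2\kappa^2)\Sigma,\qquad\langle Mw,w\rangle\ge(1-2\kappa^2)\|w\|^2. \tag{5}$$

> **Lemma 2.** If $H\in\mathbb R^\Omega$ and $\|H\|_\infty\le4\delta$, then $R=\Pi(2\bar R+H)$ satisfies
> $$RR^T=I,\qquad\|R-\bar R-\tfrac12MH\|_\infty=O(\|H\|_\infty^2).$$
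> Moreover, $\|MH\|_\infty=O(\|H\|_\infty)$, and $2\bar R+H=2R+P_\Omega(VR)$ for some $V\in\mathbb S$ with $\|V\|_\infty=O(\delta)$.

*Proof.* **Step 1: Solve the equations.** With $R=\bar R+U$, the two asserted equalities read

$$2U+JV=H-P_\Omega(VU),\qquad2J^*U=-UU^T.$$

The linear system $2U+JV=A$, $2J^*U=B$, with $B\in\mathbb S$, has the solution

$$V=(J^*J)^{-1}(J^*A-B),\qquad U=\tfrac12(A-JV).$$

Every row and column of $\Omega$ has $O(1)$ entries. So this solution operator, the operator $M$, and the bilinear maps $P_\Omega(VU)$ and $U_1U_2^T$ all have norm $O(1)$ with respect to $\|\cdot\|_\infty$. Also $UU^T\in\mathbb S$. For small $\delta$, the contraction principle on a ball of radius $O(\|H\|_\infty)$ yields a solution $(U,V)$. It satisfies $U=\frac12MH+O(\|H\|_\infty^2)$ entrywise.

**Step 2: Identify the projection.** The matrix $S=I+V$ is positive definite by diagonal dominance. Since $RR^T=I$, we have $\|SR\|_*=\operatorname{tr}S=\langle SR,R\rangle$. Thus, for all $R'\in\mathcal C$,

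$$\langle2\bar R+H-R,\,R'-R\rangle=\langle SR,R'-R\rangle\le0.$$

This characterizes $R$ as the projection. ∎

For small $\delta$, the owner entries of $R$ are bounded below by a positive constant, and all entries outside $Q$ have modulus below $\kappa$.

### B.3 A nearly flat valley

For $0<t\le\tau\le\delta$, let $\mathcal B_\ell^+(t,\tau)$ be the box of data defined as follows:

- the two seed entries lie in $[t/2,t]$;
- the entries of all other free columns lie in $[\tau/2,\tau]$;
- each remaining entry is within $\tau^2$ of its value in $y^\circ$.

The box $\mathcal B_\ell^-(t,\tau)$ is obtained by negating one entry of the last free column, which is the seed if $\ell=0$. Put

$$m=2^{\ell+1},\qquad h_+=t^m,\qquad h_-=(t\tau^3/625)^m,\qquad\theta(z)=\tfrac14\langle z,D\rangle.$$

Note that $\theta(\Sigma)=0$, $\theta(D)=1$ and $|\theta(z)|\le\|z\|/2$.

> **Lemma 3.** Let $\sigma=\pm1$ and $y\in\mathcal B_\ell^\sigma(t,\tau)$. For each $|\vartheta|\le0.9\delta$, there are $v_\vartheta$ supported on $Q$ and $\eta_\vartheta\in\mathbb R$ such that
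> $$\theta(v_\vartheta)=\vartheta,\qquad\|v_\vartheta-\delta\Sigma-\vartheta D\|\le0.1\delta,\qquad h_-\le-4\kappa\sigma\eta_\vartheta\le h_+,$$
> $$-\eta_\vartheta D\in\partial\varphi_y(v_\vartheta),\qquad\|T_yv_\vartheta-v_\vartheta\|\le h_+/(2\kappa).$$
> Moreover, for all $z\in\mathbb R^\Omega$,
> $$\varphi_y(z)-F_y^*\ge\frac{h_-}{\kappa}\big(\sigma\theta(z)+0.9\delta\big). \tag{6}$$

*Proof.* **Step 1: Locate the valley.** For $v$ supported on $Q$ with $\|v\|_\infty\le2\delta$, Lemma 2 applies to $y-v$. The free columns do not contribute to $P_QMH$, so

$$g(v):=P_Q\Pi(y-v)-\kappa\Sigma=\tfrac12P_QM(\delta\Sigma-v)+O(\delta^2). \tag{7}$$

Minimize the smooth function $\psi(y-v)+\kappa\langle\Sigma,v\rangle$ over

$$v=\delta\Sigma+\vartheta D+w,\qquad w\in\mathbb R^Q,\quad w\perp D,\quad\|w\|\le C'\delta^2.$$

Its gradient is $-g(v)$. By (5) and (7), $\langle-g(v),w\rangle>0$ on the boundary sphere when the constant $C'$ is large. A minimizer $v_\vartheta$ is therefore interior, and $g(v_\vartheta)=\eta_\vartheta D$ for some $\eta_\vartheta$.

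For small $\delta$, we have $C'\delta^2<0.1\delta$, so $v_\vartheta$ has the signs of $\Sigma$. Let $R=\Pi(y-v_\vartheta)$. Its entries outside $Q$ have modulus below $\kappa$, so $R-\eta_\vartheta D\in\kappa\,\partial\|v_\vartheta\|_1$. Equivalently,

$$-\eta_\vartheta D\in\partial\varphi_y(v_\vartheta),\qquad v_\vartheta=\mathcal S_\kappa(v_\vartheta+R-\eta_\vartheta D). \tag{8}$$

In particular, $\|T_yv_\vartheta-v_\vartheta\|\le2|\eta_\vartheta|$.

**Step 2: Compute the slope.** On $Q$ we have $R=\kappa\Sigma+\eta_\vartheta D$. Orthogonality of the final pair gives

$$0=(\kappa+\eta_\vartheta)^2-(\kappa-\eta_\vartheta)^2+\pi_\ell=4\kappa\eta_\vartheta+\pi_\ell.$$

On a free column $c$, Lemma 2 gives $y_c=(2I+V_c)R_c$, where $V_c$ is a $2\times2$ submatrix of $V$. The two entries of $y_c$ have moduli within a factor two of each other. Hence $R_c$ has the signs of $y_c$. Its entries have moduli in $[t/5,t]$ for the seed and in $[\tau/5,\tau]$ otherwise.

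Each coefficient in Lemma 1 therefore has modulus at least $u=(\tau/5)^6$ and at most $O(\delta^6)\le1$. Thus

$$|\pi_j|\le\pi_{j-1}^2,\qquad u|\pi_j|\ge(u\pi_{j-1})^2.$$

Starting from $t^2/25\le|\pi_0|\le t^2$, we get $h_-\le|\pi_\ell|\le h_+$. The sign of $\pi_\ell$ is $\sigma$.

**Step 3: Bound the gap.** At $\vartheta=-0.9\sigma\delta$, the subgradient inequality gives

$$\varphi_y(z)-F_y^*\ge-4\eta_\vartheta\big(\theta(z)-\vartheta\big)=-4\sigma\eta_\vartheta\big(\sigma\theta(z)+0.9\delta\big).$$

This implies (6) when the last bracket is nonnegative. Otherwise (6) is trivial. ∎

Since $0.4/\kappa>1/2$, inequality (6) shows that

$$\sigma\theta(z)\ge-\delta/2\quad\Longrightarrow\quad\varphi_y(z)-F_y^*\ge\delta h_-/2. \tag{9}$$

> **Lemma 4.** Let $y\in\mathcal B_\ell^+(t,\tau)$.
>
> **a.** $\mu(y)\le h_+/(\kappa\delta)$.
>
> **b.** If $z^0=0$, $\sum_k\|z^k-T_yz^{k-1}\|\le0.1\delta$ and $Kh_+\le\kappa\delta$, then $\varphi_y(z^K)-F_y^*\ge\delta h_-/2$.
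>
> **c.** Some run from zero with all $\Delta^k\le h_+^2/(8\kappa^2)$ has $\varphi_y(z^K)-F_y^*\ge\delta h_-/2$ for every $K$.

*Proof.* **Part a.** By (8), $v_0$ minimizes $\varphi_y$ on the hyperplane $\{\theta=0\}$, which contains zero. Paired with an optimal $x$, it thus lies in the initial sublevel set. By (6), every minimizer has $\theta\le-0.9\delta$, so the distance $d$ from $v_0$ to the minimizers is at least $\delta$. The subgradient inequality gives $\varphi_y(v_0)-F_y^*\le2|\eta_0|d$. Hence

$$\mu(y)\le4|\eta_0|/d\le h_+/(\kappa\delta).$$

**Part b.** Put $\beta=\frac12+\kappa^2<1$ and $u^k=(1-\beta^k)\delta\Sigma$. By (5) and (7), $u^k+g(u^k)=u^{k+1}+O(\delta^2)$. Also $\mathcal S_\kappa(u^{k+1}+\kappa\Sigma)=u^{k+1}$, and $T_yu^k$ vanishes outside $Q$. Therefore

$$\|T_yu^k-u^{k+1}\|=O(\delta^2). \tag{10}$$

Fix $k_0$ with $2\beta^{k_0}\le0.1$. Take $\delta$ so small that the first $k_0$ errors in (10) sum to at most $0.1\delta$.

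For $K\le k_0$, nonexpansiveness gives $\|z^K-u^K\|\le0.2\delta$. For $K>k_0$, note that $\|u^{k_0}-v_0\|\le0.2\delta$. Applying (4) with $j=k_0$, and counting each error of the sequence once, gives

$$\|z^K-v_0\|\le0.4\delta+Kh_+/(2\kappa)\le\delta.$$

In both cases $|\theta(z^K)|\le\delta/2$, so (9) applies.

**Part c.** Solve each $x$-subproblem exactly, and update $z$ by

$$T'(z)=\mathcal S_\kappa\big(z+\Pi(y-z)-\eta_0D\big).$$

The $z$-subproblem is $1$-strongly convex on $\mathbb R^\Omega$ and has the subgradient $-\eta_0D$ at the new point. Its error is thus at most $2\eta_0^2\le h_+^2/(8\kappa^2)$.

The map $T'$ is nonexpansive. It satisfies (10), because $|\eta_0|=O(\delta^2)$, and it fixes $v_0$ by (8). The proof of part b now applies to $T'$ without the term $Kh_+/(2\kappa)$. ∎

### B.4 Proof of Theorem 1

**Step 1: Combine several scales.** Put $A=\log(625/\delta^3)$. Choose an integer $n$ such that

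$$e^{-n}\le\kappa\delta,\qquad(1+1/n)(1+A/n)\le1+\varepsilon.$$

Given an integer $L$, form a block-diagonal pattern from the following components:

- for each $0\le\ell\le L$ and each integer $n\le i\le2n$, a copy of $\Omega_\ell$ with box $\mathcal B_\ell^+(e^{-i},\delta)$;
- one copy of $\Omega_{L^2}$ with box $\mathcal B_{L^2}^+(\delta,\delta)$.

This pattern has $O_{\kappa,\varepsilon}(L^2)$ entries, so we may take $L=\lfloor c_1\sqrt N\rfloor$. The product of the boxes lies in $[-2,2]^\Omega$ and contains a cube of side $\min(\delta^2,e^{-2n}/2)$.

The spectral norm of a block-diagonal matrix is the largest norm of its blocks. Hence $\mathcal C$ is a product, $\varphi_y$ is a sum, and $T_y$ acts separately on the components. The total gap is at least the gap of any component. Fixing the other components at minimizers shows that $\mu(y)$ is at most the growth constant of any component.

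**Step 2: Select a scale.** Over the first group of components, $\log(1/h_+)=i2^{\ell+1}$ ranges from $2n$ to $2^{L+2}n$. Consecutive values have ratio at most $1+1/n$. Furthermore,

$$\log(1/h_-)\le(1+A/n)\log(1/h_+).$$

So for every $h\in[\exp(-2^{L+2}n),1]$, some component satisfies

$$h_+\le h,\qquad h_-\ge c_2h^{1+\varepsilon}. \tag{11}$$

The constant $c_2=c_2(\kappa,\varepsilon)$ is needed only for $h>e^{-2n}$.

**Step 3: Conclude.** Lemma 4a, applied to the copy of $\Omega_{L^2}$, proves part i.

For $K\le2^{2^L}$, use (11) with $h=\kappa\delta/K$. Then (3) and Lemma 4b prove part ii, provided $c\le\delta/20$.

For $\Delta\in[2^{-2^L},1]$, use (11) with $h=\kappa\sqrt\Delta$. Apply Lemma 4c on that component and exact updates on the others. This proves part iii. ∎

## C Analysis in expectation

### C.1 Proof of Theorem 2

We bound $\mu(y)$ from below by two margins and then estimate their tails. Constants may now depend on $\Omega$, $\kappa$ and the distribution, but not on $y$.

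**Step 1: Split the gap.** Write $w=(x,z)$, $\nu(w)=\|x\|_*+\kappa\|z\|_1$ and $\mathcal Aw=P_\Omega(x+z)$. Let $R=R(y)$ be the projection of $y$ onto

$$\mathcal D=\{R\in\mathbb R^\Omega:\|R\|_2\le1,\ \|R\|_\infty\le\kappa\},$$

and put $b=y-R$. The function $\Gamma(w)=\nu(w)-\langle R,\mathcal Aw\rangle$ is nonnegative, and its zero set $\mathcal K$ is a closed convex cone.

The set $\mathcal D$ is the preimage under $\mathcal A^*$ of the dual unit ball of $\nu$, which has zero in its interior. The chain rule for normal cones gives $N_{\mathcal D}(R)=\mathcal A\mathcal K$. In particular $b\in\mathcal A\mathcal K$, and expanding the square yields

$$F_y(w)-F_y^*=\tfrac12\|\mathcal Aw-b\|^2+\Gamma(w). \tag{12}$$

**Step 2: Move to the cone.** Let $\mathcal P$ consist of the polynomials $\kappa\pm R_{ij}$ and the elementary symmetric functions of the eigenvalues of $I-RR^T$, with unobserved rows deleted. They have degree at most $2N$, and their nonnegativity defines $\mathcal D$. Set

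$$s=s(y)=\tfrac12\min\big(\{\kappa\}\cup\{p(R):p\in\mathcal P,\ p(R)>0\}\big).$$

The eigenvalues of $I-RR^T$ lie in $[0,1]$, and the product of the nonzero ones, if there are any, is one of the values $p(R)$. Hence every singular value of $R$ other than $1$ is at most $1-s$.

Each entry of $z$ contributes either zero or at least $s|z_{ij}|$ to $\Gamma$. Deleting the entries of the second kind moves $z$ by at most $\min(\|z\|,\Gamma/s)\le\sqrt{\|z\|\Gamma/s}$.

For unit vectors $u,v$, let $(u',v')$ be the projection of $(u,v)$ onto the eigenspace of $\begin{pmatrix}0&R\\R^T&0\end{pmatrix}$ for the eigenvalue $1$. Then $\|u'\|=\|v'\|\le1$ and $(u'v'^T,0)\in\mathcal K$. The spectral gap gives

$$\|uv^T-u'v'^T\|^2\le2\|(u-u',v-v')\|^2\le4(1-u^TRv)/s.$$

Make this replacement in every term of a singular value decomposition of $x$. By Cauchy–Schwarz, $x$ moves by at most $2\sqrt{\|x\|_*\Gamma/s}$.

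The initial sublevel sets are uniformly bounded. For $w$ in such a set, its projection $w_1$ onto $\mathcal K$ therefore satisfies

$$\|w_1\|\le C,\qquad\|w-w_1\|+\|\mathcal Aw_1-b\|\le C\sqrt{(F_y(w)-F_y^*)/s}. \tag{13}$$

**Step 3: Move to a minimizer.** Let $\mathcal N$ be the union, over $R'\in\mathcal D$, of the relative boundaries of $R'+N_{\mathcal D}(R')$. Put $r=\min(1,\operatorname{dist}(y,\mathcal N))$ and suppose $r>0$. Then $\mathcal A\mathcal K$ contains the ball of radius $r$ around $b$ within its linear span.

We use Robinson's convex combination argument [17]. If $e=\mathcal Aw_1-b\ne0$, choose $w_2\in\mathcal K$ with $\mathcal Aw_2=b-re/\|e\|$. This point is bounded, since $\nu(w_2)=\langle R,\mathcal Aw_2\rangle\le C$. By (12),

$$\frac{rw_1+\|e\|w_2}{r+\|e\|}$$

is a minimizer, and it lies within $C\|e\|/r$ of $w_1$. If $e=0$, then $w_1$ is itself a minimizer. Together with (13), this gives

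$$\mu(y)\ge c\,s\,r^2. \tag{14}$$

Apply (F3) to $\frac12\|\cdot\|^2$ plus the indicator of $\mathcal D$. It shows that $\mathcal N$ is null. Since $\mathcal N$ is semialgebraic, it lies in the zero set of a nonzero polynomial. By (F5), $\Pr(r\le\epsilon)=O(\epsilon)$.

**Step 4: Bound the tail of $s$.** The function $\omega(y)=\frac12\operatorname{dist}(y,\mathcal D)^2$ is continuously differentiable, with gradient $y-R(y)$. Its epigraph is

$$\{(y,v):\exists R'\in\mathcal D,\ \tfrac12\|y-R'\|^2\le v\}.$$

By (F4), this set is described by nonzero polynomials of degree at most $d=N^{O(N)}$. Each boundary point $(y,\omega(y))$ is a zero of one of their pairwise nonproportional irreducible factors $P_i$.

Discard the zeros of the factors that do not involve $v$. For the other factors, discard the zeros of the nonzero polynomials $\operatorname{Res}_v(P_i,P_j)$, $i\ne j$, and $\operatorname{Res}_v(P_i,\partial_vP_i)$. This removes a closed null set of $y$. Near each remaining point, a single factor $P$ vanishes on the graph of $\omega$, and $\partial_vP\ne0$ there. Differentiation gives $R(y)=y+\nabla_yP/\partial_vP$.

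For each $p\in\mathcal P$, it follows that on this part of the graph

$$p(R(y))\,(\partial_vP)^{2N}=B(y,\omega(y)).$$

Here $B$ is a polynomial of degree at most $2Nd$ that depends only on $p$ and $P$.

If $p(R(y))>0$, then $P$ does not divide $B$. So $W=\operatorname{Res}_v(P,B)$ is a nonzero polynomial in $y$ of degree at most $2Nd^2$. Since $W$ lies in the ideal generated by $P$ and $B$, we have $|W(y)|\le C\,p(R(y))$ on the bounded support. Only finitely many $W$ occur, so (F5) gives

$$\Pr(s\le\epsilon)=O\big(\epsilon^{1/(2Nd^2)}\big).$$

By (14), $\mu(y)\le c\epsilon$ implies $s\le\epsilon^{1/2}$ or $r\le\epsilon^{1/4}$. This proves the tail bound with exponent $1/(4Nd^2)\ge N^{-C_0N}=\gamma$.

**Step 5: Average the rate.** Exact iterations do not increase the objective. By (F2), $(1+\mu(y))d_{k+1}^2\le d_k^2$. Summing (F2) from $j=\lfloor K/2\rfloor$ to $K-1$ gives

$$G_y^K\le d_j^2/K\le C(1+\mu(y))^{-j}/K.$$

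With $\mu'=\min(\mu(y),1)$ and $j\ge1$,

$$\mathbb E(1+\mu(y))^{-j}\le\mathbb Ee^{-j\mu'/2}=\int_0^\infty e^{-u}\Pr(\mu'\le2u/j)\,du=O(j^{-\gamma}).$$

This proves the theorem. ∎

### C.2 Proof of Theorem 3

We use $\Omega_\ell$ and $y^\circ$ from Section 5. At $y^\circ$ the valley is exactly flat. We find where the scheme settles, and then tilt the valley toward its far end.

**Step 1: Find the minimizers at $y^\circ$.** Since $\Pi(2\bar R)=\bar R$, the point $\delta\Sigma$ minimizes $\varphi_{y^\circ}$ and has residual $\bar R$. All minimizers have the same residual, by strict convexity of the quadratic term. They are therefore supported on $Q$, and their nonzero entries have the signs of $\Sigma$.

If $\delta\Sigma+w$ is a minimizer, convexity gives $\Pi(2\bar R-\epsilon w)=\bar R$ for all $\epsilon\in[0,1]$. Letting $\epsilon\to0$ in Lemma 2 gives $Mw=0$, so $w\in\mathbb RD$ by (5). The sign constraints then show that every minimizer is $\delta\Sigma+\vartheta D$ for some $|\vartheta|\le\delta$.

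**Step 2: Control nearby runs.** By (3) and (F1), $z_{y^\circ}^k$ converges to a minimizer $z^\infty$. Choose $|\vartheta|\le0.9\delta$ with $\|z^\infty-\delta\Sigma-\vartheta D\|\le0.2\delta$. Choose a sign $\sigma$ with $\sigma\vartheta\ge0$. Fix $j$ such that

$$\|z_{y^\circ}^j-z^\infty\|+2\sum_{k>j}\sqrt{\bar\Delta^k}\le0.1\delta.$$

By continuity, there is $\tau\in(0,\delta]$ such that $\|z_y^j-z_{y^\circ}^j\|\le0.1\delta$ whenever $\|y-y^\circ\|_\infty\le\tau$. We may also assume that this cube lies in the neighborhood from the theorem.

**Step 3: Integrate.** For large $K\ge j$, put $t=(\kappa\delta/K)^{1/m}\le\tau$, so that $Kh_+=\kappa\delta$. For each $y\in\mathcal B_\ell^\sigma(t,\tau)$, Lemma 3 and (4) give

$$\|z_y^K-v_\vartheta\|\le0.5\delta+Kh_+/(2\kappa)=\delta.$$

Hence $\sigma\theta(z_y^K)\ge-\delta/2$, and (9) gives $G_y^K\ge\delta h_-/2$.

With $\ell$ and $\tau$ fixed, $h_-$ is a constant multiple of $1/K$. The volume of the box is a constant multiple of $t^2$. Since $2/m=2^{-\ell}$,

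$$\mathbb E\,G_y^K\ge c\,t^2/K=c'K^{-1-2^{-\ell}}.$$

This proves the theorem. ∎

### C.3 Proof of Corollary 2

In [1], each entry is observed independently with probability $0.4$. The data are the sum of a rank-five matrix $L$ with Gaussian factors and a sparse corruption. Each entry is corrupted independently with probability $0.05$, by a uniform variable on $[-3s,3s]$, where $s$ is the empirical standard deviation of the low-rank entries. The law is then conditioned on $\|y\|_\infty$ being at most about $0.45$.

For $\kappa=1/5$, the pattern $\Omega_0$ has $2$ rows and $55$ columns. It therefore fits in a $100\times100$ matrix, and empty rows and columns change neither $\varphi_y$ nor $T_y$. The following conditions hold together with positive probability:

- the pattern is $\Omega_0$ and all its entries are corrupted;
- $|L_{ij}|\le0.01$ on $\Omega_0$;
- $s\in[0.02,0.03]$.

Given this event and the low-rank components, $y$ has density at least $0.18^{-|\Omega_0|}$ on $[-0.05,0.05]^{\Omega_0}$. The final conditioning removes no part of this cube. The cube contains a neighborhood of $\lambda_1y^\circ$, because $\|y^\circ\|_\infty=0.4+\delta<1$. Theorem 3 with $\ell=0$ now applies after rescaling, and all other instances contribute a nonnegative gap. ∎
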